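\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}

\title{\bf Critical Exponents of Cumulant Decay for the Matrix Dyson Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H=A+N^{-1/2}W$ be a Hermitian random matrix with bounded expectation $A$. Suppose that the $k$-th cumulants of the entries of $W$ decay along the minimal spanning tree as the power $-s$ of the distance, with constants of size $k^{O(k)}$. We find the exponents $s$ for which this forces $H$ to follow the Matrix Dyson Equation. If $s>1$, the norm of $H$ is bounded and the equation gives the density of states. If $s>5/4$, it also gives all quadratic forms of the resolvent, and there are no outliers. Each statement is false at its critical exponent. Earlier results for general matrices with tree decay required the summable range $s>2$. We use the moment method and assume neither mixing nor flatness.
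\end{abstract}

\section{Introduction}

The limiting spectrum of a Wigner matrix depends on the law of the entries only through their variance. For a Wigner-type matrix it depends only on the matrix of variances. The same principle is expected for a Hermitian matrix $H=A+N^{-1/2}W$ with expectation $A$ and weakly correlated entries. In this case the first two moments enter through the Matrix Dyson Equation (MDE)
\begin{equation}\label{MDE}
-M(z)^{-1}=z-A+\mathcal S(M(z)),\qquad \mathcal S(R)=\frac1N\,\E\,WRW .
\end{equation}
For $\im z>0$ it has a unique solution with $\im M(z)>0$ \cite{HRS}. The normalized trace of $M(z)$ is the Stieltjes transform of a probability measure $\rho$, the self-consistent density of states. One expects the resolvent $G(z)=(H-z)^{-1}$ to be close to $M(z)$, and all eigenvalues of $H$ to be close to $\supp\rho$.

How weak do the correlations have to be? Ajanki, Erd\H os and Kr\"uger \cite{AEK} treated correlations that decay faster than any power. Dubova \cite{Dub} derived the density of states by the moment method from a condition on cumulants of entries alone, namely exponential decay along the minimal spanning tree. Erd\H os, Kr\"uger and Schr\"oder \cite{EKS} allowed power decay. Their metric condition requires an exponent $s>12$ for functions of the entries. Their general condition combines essentially summable cumulants with mixing at long distances. Erd\H os, Henheik and Riabov \cite{EHR} cover $s>2$ if each entry is independent of all but $N^{1/2-\mu}$ others. Without any such independence, Reker \cite{Rek} proved $\|H\|\le N^{\varepsilon}$ for $s>2$. Since the entries are indexed by a two-dimensional set, $s>2$ is exactly the condition of summability.

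Other results use a special structure of the law of $W$. They concern Gaussian matrices \cite{BBH}, sums of independent matrices \cite{BrH}, and stationary functions of an i.i.d.\ field \cite{BMP,BDM}.

In this paper we assume only that $A$ is bounded and that the cumulants have tree decay with exponent $s$ and constants $k^{O(k)}$. We show that summability is not the threshold, and that there are two different thresholds:
\begin{center}
\begin{tabular}{l|c|c}
 & always true for & can fail at\\ \hline
$\|H\|$ is bounded & $s>1$ & $s=1$\\
the MDE gives the density of states & $s>1$ & $s=1$\\
the MDE gives $\langle\bx,G(z)\by\rangle$ & $s>5/4$ & $s=5/4$\\
there are no outliers & $s>5/4$ & $s=5/4$
\end{tabular}
\end{center}
Our resolvent estimates hold for $\im z\ge N^{-c}$ with a small $c>0$. We do not reach the optimal scales, which \cite{AEK,EKS,EHR} reach under their assumptions.

Both exponents can be guessed from the third cumulant. Its contribution to $\langle \bx,G\bx\rangle$ has the form
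\[
N^{-3/2}\sum\kappa(w_{a_1b_1},w_{a_2b_2},w_{a_3b_3})\,\bar x_{a_1}M_{b_1a_2}M_{b_2a_3}x_{b_3}.
\]
There are $N^6$ terms. If all entries of $\bx$ and $M$ have size $N^{-1/2}$ and nothing cancels, the total is $N^{5/2-2s}$. The same count for the normalized trace gives $N^{2-2s}$.

In Section \ref{sec:graphs} we prove that this count is the worst case, for cumulants of every order. We use a multiscale version of the summation graphs of \cite{Dub}. In Section \ref{sec:conv} we deduce the positive results by comparing $H$ with a Gaussian matrix, to which \cite{BBH} applies. In Section \ref{sec:sharp} we show that the worst case occurs. This requires a law with a prescribed third cumulant and negligible higher ones, although by the theorem of Marcinkiewicz they cannot all vanish. We build such a law from the Airy function.

\section{Main results}

\subsection{Random matrices with polynomially decaying cumulants}

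Let $[N]=\{1,\dots,N\}$ and $\tr=\frac1N\Tr$. For $\alpha=(a,b)$ and $\alpha'=(a',b')$ in $[N]^2$ put
\[
d(\alpha,\alpha')=\min\{|a-a'|+|b-b'|,\ |a-b'|+|b-a'|\}.
\]
Let $H=A+V$ with $V=N^{-1/2}W$. Here $A$ is a deterministic Hermitian matrix and $W=(w_\alpha)$ is a centered Hermitian random matrix, real or complex. We write $\kappa(\alpha_1,\dots,\alpha_k)$ for the joint cumulant of $w_{\alpha_1},\dots,w_{\alpha_k}$. Fix a constant $\gamma\geq 1$.
\begin{enumerate}
\item[(A)] (Bounded expectation) $\|A\|\le\gamma$.
\item[(B$_s$)] (Tree decay) All moments are finite, and for all $k\ge2$ and $\alpha_1,\dots,\alpha_k$,
\[
|\kappa(\alpha_1,\dots,\alpha_k)|\le k^{\gamma k}\prod_{\{i,j\}\in T_{min}}\bigl(1+d(\alpha_i,\alpha_j)\bigr)^{-s}.
\]
Here $T_{min}$ is a minimal spanning tree on $[k]$ for the lengths $d(\alpha_i,\alpha_j)$.
\end{enumerate}
This is the condition of \cite[Example 2.6]{EHR}, with the growth of the constants specified. It becomes weaker as $s$ decreases. The assumption of \cite{Dub} implies it for every $s$, with a suitable $\gamma$.

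Throughout, $N$ is large. Positive constants $C,c,\delta$ depend only on $s$ and $\gamma$. An event has \emph{overwhelming probability} if, for every $D>0$, its probability is at least $1-N^{-D}$ once $N\ge N(D,s,\gamma)$.

\subsection{Validity of the MDE}

\begin{thm}\label{thm:norm}
Assume (A) and (B$_s$) with $s>1$. Then $\mathbb P(\|H\|>C)\le e^{-N^c}$.
\end{thm}

\begin{thm}\label{thm:main}
Assume (A) and (B$_s$). There is $c>0$ such that the following statements hold with overwhelming probability, for each $z$ with $\im z\ge N^{-c}$.
\begin{enumerate}
\item[(i)] If $s>1$, then for each deterministic matrix $B$,
\[
|\tr B(G(z)-M(z))|\le N^{-c}\|B\|.
\]
\item[(ii)] If $s>5/4$, then for each pair of deterministic unit vectors $\bx,\by$,
\[
|\langle\bx,(G(z)-M(z))\by\rangle|\le N^{-c}.
\]
Moreover, $\spec H\subset\supp\rho+[-N^{-c},N^{-c}]$.
\end{enumerate}
\end{thm}

\subsection{Failure at the critical exponents}

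Let $\be=N^{-1/2}(1,\dots,1)$.

\begin{thm}\label{thm:sharp}
There are constants $\gamma,c>0$, a point $z$ with $\im z>0$, and four sequences of random matrices of sizes $N=4^m$ that satisfy (A) and have the following properties. The inequalities hold with probability tending to one.
\begin{enumerate}
\item[(a)] (B$_1$) holds, $A=0$, and $\|H\|\ge c\sqrt{\log N}$.
\item[(b)] (B$_1$) holds and $|\tr G(z)-\tr M(z)|\ge c$.
\item[(c)] (B$_{5/4}$) holds and $|\langle\be,(G(z)-M(z))\be\rangle|\ge c$.
\item[(d)] (B$_{5/4}$) holds and $\lambda_{\max}(H)\ge\max\supp\rho+c$.
\end{enumerate}
In (b), (c) and (d), the covariance of $W$ is exactly that of the GUE.
\end{thm}

Thus flatness, or faster decay of the covariance, would not improve the exponents in Theorem \ref{thm:main}. Examples (b)--(d) have $A\ne0$. We do not determine the best exponents in Theorem \ref{thm:main} for the subclass $A=0$.

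\section{Summation graphs}\label{sec:graphs}

\subsection{Counting by scales}

By a \emph{summation graph} we mean a finite multigraph with the following data. Each edge carries an $N\times N$ matrix with entries in $[0,1]$. It also carries a \emph{weight} in $[1,N]$ that bounds all row and column sums of this matrix. Some vertices are \emph{pinned}: they carry a vector in $[0,1]^N$ whose entries sum to at most $1$.

A labelling of the vertices by elements of $[N]$ selects one entry of each matrix and each vector. The \emph{value} of the graph is the sum over all labellings of the product of these entries. For $1\le\ell<N$, keep only the edges of weight at most $\ell$, and let $\nu(\ell)$ be the number of components that have no pinned vertex. The next lemma is a form of the multiscale power counting used for Feynman graphs.

\begin{lem}\label{lem:count}
The value of a summation graph is at most $\exp\int_1^N\nu(\ell)\,\frac{d\ell}{\ell}$.
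\end{lem}

\begin{proof}
Add a root. Join it to each pinned vertex by an edge of weight $1$, and to every vertex by an edge of weight $N$. Take a spanning tree given by Kruskal's algorithm. For $1\le \ell<N$ it has exactly $\nu(\ell)$ edges of weight greater than $\ell$. Hence the product of its weights is the stated exponential.

Bound by $1$ all factors that do not belong to the tree. Then sum the labels one at a time, from the leaves towards the root. Each summation costs at most the weight of the edge to the parent.
\end{proof}

\subsection{Decomposition of a cumulant}

Write $\alpha_i=(a_i,b_i)$. A \emph{pattern} $P$ on a $k$-element set consists of a tree on this set and, for each tree edge $e=\{i,j\}$, two choices:
\begin{itemize}
\item a scale $L_e\in\{1,2,4,\dots\}$;
\item one of the two matchings of $\{a_i,b_i\}$ with $\{a_j,b_j\}$.
\end{itemize}
Regard the $2k$ symbols $a_i,b_i$ as vertices. Join each matched pair by a \emph{proximity edge} with matrix $\mathbf 1(|a-a'|<L_e/2)$ and weight $\bar L_e=\min(L_e,N)$. Let $\chi_P$ be the product of all these indicators.

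The smallest power of two exceeding $2d$ is at most $4(1+d)$. Therefore (B$_s$) gives
\begin{equation}\label{pattern}
|\kappa(\alpha_1,\dots,\alpha_k)|\le k^{\gamma k}\sum_P\chi_P\prod_e(4/L_e)^{s}.
\end{equation}
There are $k^{k-2}$ trees, and $2^{k-1}$ choices of matchings for each. We sum over the scales using
\begin{equation}\label{scales}
\sum_{L=1,2,4,\dots}L^{-s}\bar L^{\,t}\le C_{s,t}N^{\max(t-s,0)},\qquad t>0,\ t\ne s.
\end{equation}

At level $\ell$, delete the tree edges with $\bar L_e>\ell$, and let $q(\ell)$ be their number. Then
\begin{equation}\label{q}
\exp\int_1^Nq(\ell)\frac{d\ell}\ell=\prod_e\bar L_e .
\end{equation}
The tree falls into $m=q(\ell)+1$ \emph{clusters}. The remaining proximity edges of each cluster form two components, which we call its \emph{sheets}. For every $i$ in the cluster, one sheet contains $a_i$ and the other contains $b_i$.

\subsection{Contractions of a cumulant}

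Let $E^\alpha$ be the matrix units. For a $k$-linear form $\Phi$ on $\mathbb C^{N\times N}$ define
\[
\kappa_k[\Phi]=N^{-k/2}\sum_{\alpha_1,\dots,\alpha_k}\kappa(\alpha_1,\dots,\alpha_k)\,\Phi(E^{\alpha_1},\dots,E^{\alpha_k}).
\]
A \emph{chain} and a \emph{cycle} are, respectively, forms
\[
\langle\bx,\Delta_1Y_1\Delta_2\cdots Y_{j-1}\Delta_j\by\rangle
\quad\text{and}\quad
\tr(\Delta_1Y_1\cdots\Delta_jY_j)
\]
in the variables $\Delta_i$, where $j\ge1$ and $\|\bx\|,\|\by\|,\|Y_i\|\le1$. In a product of such forms, different factors have different variables.

\begin{prp}\label{prp:key}
Assume (B$_s$) and let $k\ge3$.
\begin{enumerate}
\item[(i)] If $1<s<5/4$ and $\Phi$ is a product of cycles, then
$|\kappa_k[\Phi]|\le k^{Ck}N^{-(k-1)(s-1)}$.
\item[(ii)] If $1<s<3/2$ and $\Phi$ is a product of chains, then
$|\kappa_k[\Phi]|\le k^{Ck}N^{1/2-(k-1)(s-1)}$.
\end{enumerate}
\end{prp}

\begin{proof}
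Fix a pattern and put $\Sigma_P=\sum_{\alpha_1,\dots,\alpha_k}\chi_P\,|\Phi(E^{\alpha_1},\dots,E^{\alpha_k})|$. Each matrix $Y$ contributes an entry $Y_{b_ia_j}$, which we call a \emph{link}. Each vector contributes one of its coordinates.

Divide these factors into two groups and apply the Cauchy--Schwarz inequality, keeping $\chi_P=\chi_P^2$ on both sides. This produces two summation graphs, each containing all proximity edges. A link becomes an edge of weight $1$ with matrix $(|Y_{ba}|^2)$, and a vector becomes a pin. Let $\nu_1,\nu_2$ be the functions of Lemma \ref{lem:count} for the two graphs.

At level $\ell$, to \emph{close} a graph means to add $m$ edges, one between the two sheets of each cluster. This connects $a_i$ to $b_i$ for every $i$. It reduces the number of unpinned components by at most $m$.

\emph{Proof of (ii).} Put all links and the left vectors in the first group, and the right vectors in the second. After the first graph is closed, each vertex is connected along its chain to a pin. Hence $\nu_1\le m$. The second graph has $2m$ sheets and at least one pin, so $\nu_2\le2m-1$. Thus $\frac12(\nu_1+\nu_2)\le1+\frac32q$. Lemma \ref{lem:count} and \eqref{q} give
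\[
\Sigma_P\le N\prod_e\bar L_e^{3/2}.
\]
By \eqref{pattern} and \eqref{scales}, $|\kappa_k[\Phi]|\le k^{Ck}N^{1-k/2+(k-1)(3/2-s)}$, which is the claim.

\emph{Proof of (i).} Let $r$ be the number of cycles, so that $\Phi$ contains the factor $N^{-r}$. Let $e_*$ be a tree edge of largest scale. We claim that
\begin{equation}\label{cyc}
\Sigma_P\le N\bar L_{e_*}^{-1/2}\prod_e\bar L_e^{3/2}.
\end{equation}
If $r\ge2$, put all links in the first group. Closing the first graph leaves at most $r$ components, so $\nu_1\le m+r$, while $\nu_2=2m$. Hence $\frac12(\nu_1+\nu_2)-r\le\frac12+\frac32q$, which implies \eqref{cyc}.

If $r=1$, the edge $e_*$ splits $[k]$ into two parts, and some link of the cycle joins them. Put this link in the second group and all other links in the first. Closing the first graph makes it connected, so $\nu_1\le m+1$. For $\ell<\bar L_{e_*}$ the chosen link joins different clusters. Then $\nu_2=2m-1$ and $\frac12(\nu_1+\nu_2)-1\le\frac12+\frac32q$. For $\ell\ge\bar L_{e_*}$ we have $m=1$ and $\frac12(\nu_1+\nu_2)-1\le1$. Integration gives \eqref{cyc}.

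Since $k\ge3$, the tree has two distinct edges $e_1,e_2$, and $\bar L_{e_*}^{-1/2}\le\bar L_{e_1}^{-1/4}\bar L_{e_2}^{-1/4}$. Use \eqref{scales} with $t=5/4$ for these two edges and $t=3/2$ for the others. This gains $N^{-1/2}$ over the bound in (ii).
\end{proof}

Let $\|Y\|_p=(\Tr|Y|^p)^{1/p}$ be the Schatten norm.

\begin{cor}\label{cor:key}
Assume (B$_s$), and put $\varepsilon_k=k^{Ck}N^{-\delta k}$ with suitable $C,\delta>0$. For $k\geq3$ we have $|\kappa_k[\Phi]|\le\varepsilon_k$ for products of cycles if $s>1$, and for products of chains if $s>5/4$. If $s>5/4$, then also
\begin{equation}\label{holder}
\bigl|\kappa_k[\Tr(\Delta_1Y_1\cdots\Delta_kY_k)]\bigr|\le\varepsilon_k\prod_i\|Y_i\|_{p_i}
\end{equation}
for all matrices $Y_i$ and all $p_i\in[1,\infty]$ with $\sum_i1/p_i=1$.
\end{cor}

\begin{proof}
Decrease $s$ if necessary, so that Proposition \ref{prp:key} applies. For $k\ge3$ the two exponents there are at most $-\frac23(s-1)k$ and $-\frac23(s-\frac54)k$, respectively.

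If some $Y_j$ has rank one, the form in \eqref{holder} is a multiple of a chain. The singular value decomposition of $Y_j$ therefore gives \eqref{holder} for $p_j=1$ and $p_i=\infty$, $i\ne j$. By multilinear complex interpolation \cite[Theorem 4.4.1]{BL}, the set of vectors $(1/p_i)$ for which \eqref{holder} holds is convex.
\end{proof}

\section{Convergence above the critical exponents}\label{sec:conv}

\subsection{Interpolation}

Let $V_0$ be a centered Gaussian Hermitian matrix, independent of $V$ and with the same covariance. Put
\[
V_t=\sqrt t\,V+\sqrt{1-t}\,V_0,\qquad H_t=A+V_t,\qquad 0\le t\le1 .
\]
Every $H_t$ satisfies our assumptions with the same $s$ and $\gamma$. On polynomials $F$ in the $N^2$ matrix entries define
\[
\mathcal D_k=\frac{N^{-k/2}}{k!}\sum_{\alpha_1,\dots,\alpha_k}\kappa(\alpha_1,\dots,\alpha_k)\,\partial_{\alpha_1}\cdots\partial_{\alpha_k}.
\]
The moment-cumulant formula says that $\E F(H_t)=[\exp(\mathcal D_2+\sum_{k\ge3}t^{k/2}\mathcal D_k)F](A)$. All sums here are finite. Differentiating in $t$ gives
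\begin{equation}\label{interp}
\Bigl|\frac{d}{dt}\E F(H_t)\Bigr|\le\sum_{k=3}^{\deg F}k\,\E|\mathcal D_kF(H_t)|.
\end{equation}
Cumulants are symmetric. Hence $\mathcal D_kF(H)=\kappa_k[\Phi]$ whenever $\Phi(\Delta,\dots,\Delta)$ is the term of degree $k$ in $\Delta$ of $F(H+\Delta)$. The idea of combining this interpolation with a trace inequality of H\"older type is taken from \cite{BrH}.

\subsection{The norm}

\begin{lem}\label{lem:moments}
Assume (B$_s$) with $s>1$. Then $\E\tr V^n\le C^n$ for all even $n\le N^{c}$.
\end{lem}

\begin{proof}
We compare $V$ with a Wigner matrix of smaller size, as is done in \cite{BH} for independent entries. We may assume $s<2$. Put $\beta=(s-1)/2$ and $N_0=\lfloor N^\beta\rfloor$.

\emph{Step 1: the small matrix.} Fix an integer $g\ge\gamma+2$. Let $\xi$ be a centered compound Poisson variable of intensity one, whose jumps are $g$-th powers of standard exponential variables. For $k\ge2$ its $k$-th cumulant is $(gk)!\ge k^{(\gamma+1)k}$. Let $\Xi=(\xi_{ab}+\xi_{ba})_{a,b\le N_0}$, where the $\xi_{ab}$ are independent copies of $\xi$. We claim that
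\begin{equation}\label{small}
\E\tr(N_0^{-1/2}\Xi)^n\le C^n\qquad\text{for even }n\le N_0^c .
\end{equation}
The matrix $\Xi$ satisfies (B$_2$) with a larger $\gamma$, so \eqref{holder} and \eqref{interp} apply to it in dimension $N_0$. Take $F(Y)=\Tr Y^n$. Its Taylor term of degree $k$ is a sum of $\binom nk$ traces $\Tr(\Delta Y^{n_1}\cdots\Delta Y^{n_k})$ with $\sum n_i=n-k$. Apply \eqref{holder} with $p_i=(n-k)/n_i$, or with $p_1=1$ if $k=n$. For Hermitian $Y$ we obtain
\[
|\mathcal D_kF(Y)|\le n^k\varepsilon_k\Tr|Y|^{n-k}\le n^k\varepsilon_k\,(N_0+F(Y)).
\]
For small $c$ we have $\sum_{k=3}^nkn^k\varepsilon_k\le1$. Gronwall's inequality now reduces \eqref{small} to the Gaussian counterpart of $\Xi$. This is a multiple of the GOE, for which the bound is classical.

\emph{Step 2: the comparison.} With $x_{n+1}=x_1$,
\[
\E\tr V^n=N^{-n/2-1}\sum_\pi\sum_{x\in[N]^n}\prod_{B\in\pi}\kappa\bigl((x_i,x_{i+1}):i\in B\bigr).
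\]
Here $\pi$ runs over the partitions of $[n]$ without singletons, so $|\pi|\le n/2$. Apply \eqref{pattern} to every block. A choice of patterns gives a summation graph on the vertices $x_1,\dots,x_n$, consisting of proximity edges only. Let $u$ be its number of components; it does not depend on the scales. Let $q(\ell)$ now count the deleted tree edges in all blocks. Then
\begin{equation}\label{two}
\nu(\ell)\le \tfrac n2+1+q(\ell),\qquad \nu(\ell)\le u+2q(\ell),\qquad u\le\tfrac n2+1 .
\end{equation}

To see the first inequality, take the polygon $x_1x_2\dots x_n$ and identify the vertices that lie in one component at level $\ell$. The result is a connected graph on $\nu(\ell)$ vertices. Sides of the polygon from the same cluster now have the same pair of endpoints. There are $|\pi|+q(\ell)$ clusters, so $\nu(\ell)\le|\pi|+q(\ell)+1$. The same argument with no deleted edges gives the third inequality. The second holds because each tree edge carries two proximity edges.

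Average the first two inequalities with weights $1-\beta$ and $\beta$. By Lemma \ref{lem:count} and the third inequality, the value of the graph is at most
\[
N^{n/2+1}\,N_0^{\,u-n/2-1}\prod_e\bar L_e^{1+\beta}.
\]
Since $1+\beta<s$, summing over the scales gives
\begin{equation}\label{compress}
\E\tr V^n\le C^n\sum_{\pi}\ \sum_{\text{trees, matchings}}N_0^{\,u-n/2-1}\prod_{B\in\pi}|B|^{\gamma|B|}.
\end{equation}

The factor $N_0^u$ counts the labellings $x\in[N_0]^n$ in which all matched labels coincide. On the other hand, fix any tree on $[k]$. By multilinearity, $\kappa(\Xi_{\alpha_1},\dots,\Xi_{\alpha_k})$ equals $2(gk)!$ times the number of choices of matchings along this tree for which all matched labels coincide. There are at most $k^k$ trees, and $k^kk^{\gamma k}\le(gk)!$. Hence the right side of \eqref{compress} is at most $C^n\,\E\tr(N_0^{-1/2}\Xi)^n$. Now use \eqref{small}.
\end{proof}

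\begin{rem}
Suppose that $k^{\gamma k}$ in (B$_s$) is replaced by arbitrary constants $C_k$. The first inequality in \eqref{two} still gives $\E\tr V^n\le C_n'$ for each fixed even $n$. This extends the bound $\|V\|\le N^\varepsilon$ of \cite{Rek} from $s>2$ to $s>1$, with no condition on the constants.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Apply Lemma \ref{lem:moments} to $V_t$. There are constants $K\ge1$ and $c_0>0$ such that, if $n_0$ is the largest even integer not exceeding $N^{c_0}$,
\begin{equation}\label{tail}
\E\,(\|H_t\|/K)^{n_0}\le Ne^{-n_0},\qquad 0\le t\le1 .
\end{equation}
Markov's inequality at $t=1$ proves the theorem.
\end{proof}

\subsection{Polynomials of growing degree}

\begin{prp}\label{prp:compare}
Assume (A) and (B$_s$) with $s>1$. There is $c_1>0$ with the following property. Let $p$ be a real polynomial of degree at most $J=\lfloor N^{c_1}\rfloor$ with $|p|\le1$ on $[-K,K]$. Let $a\in\mathbb R$ and let $n$ be a fixed even integer. Then, for $N$ large depending on $n$,
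\[
\E F(H)\le3\,\E F(H_0)+4N^{-\delta n/2}
\]
for $F(H)=(\tr Bp(H)-a)^n$, where $B=B^*$ and $\|B\|\le1$. If $s>5/4$, the same holds for $F(H)=(\langle\bx,p(H)\bx\rangle-a)^n$ with $\|\bx\|\le1$, and for $F(H)=\tr p(H)^n$.
\end{prp}

\begin{proof}
For a Hermitian matrix $Y$ put $R=\max(K,\|Y\|)$. Let $\Lambda(Y)=1$ if $\|Y\|\le K$, and $\Lambda(Y)=(2R)^{J+1}$ otherwise. If $c_1<c_0$, then \eqref{tail} gives
\begin{equation}\label{bad}
\E\bigl[\Lambda(H_t)^n\,\mathbf 1(\|H_t\|>K)\bigr]\le(2K)^{n(J+1)}Ne^{-n_0}\le e^{-n_0/2}.
\end{equation}

Chebyshev's extremal inequality gives $|p|\le(2R)^J$ on $[-R,R]$. On the curve at distance $J^{-2}$ from this interval, the Bernstein--Walsh inequality gives $|p|\le C\sup_{[-R,R]}|p|$. The term of degree $j\ge1$ of $p(Y+\Delta)$ is the following integral over this curve:
\[
\frac1{2\pi i}\oint p(\zeta)\,(\zeta-Y)^{-1}\bigl[\Delta(\zeta-Y)^{-1}\bigr]^j\,d\zeta .
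\]
So it is an integral of words $Y_0\Delta Y_1\cdots\Delta Y_j$ with $\|Y_i\|\le1$, against a measure of total variation at most $\Lambda(Y)(CJ^4)^j$.

In the first two cases write $F=f^n$. The Taylor term of $F$ of degree $k$ is a sum over the ways to distribute the degree among the $n$ factors. There are at most $n^k$ ways. If $r$ factors receive positive degree, they form an integral of products of cycles, or of chains. Corollary \ref{cor:key} yields
\[
|\mathcal D_kF(Y)|\le(CnJ^4)^k\varepsilon_k\max_{1\le r\le\min(k,n)}\Lambda(Y)^r|f(Y)|^{n-r}.
\]
In the third case, the matrices between consecutive $\Delta$'s are products of contractions and powers $p(Y)^{n_i}$ with $\sum n_i=n-r$. Apply \eqref{holder} with $p_i=(n-r)/n_i$, or with $p_1=1$ if $r=n$. This gives the same bound with $\tr|p(Y)|^{n-r}$ in place of $|f(Y)|^{n-r}$.

Only $k\le nJ$ occur. We can therefore choose $c_1$, independently of $n$, so that $k(CnJ^4)^k\varepsilon_k\le2^{-k}N^{-\delta k/2}$ for large $N$. Using $r\le k$ and $y_1^ry_2^{n-r}\le y_1^n+y_2^n$ for $y_1,y_2\ge0$, we get in all three cases
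\[
\sum_{k\geq3}k|\mathcal D_kF(Y)|\le F(Y)+N^{-\delta n/2}\Lambda(Y)^n .
\]
By \eqref{bad}, $\E\Lambda(H_t)^n\le2$. The claim follows from \eqref{interp} and Gronwall's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Write $H_0=A+\sum_ig_iA_i$ with independent standard Gaussian variables $g_i$ and Hermitian matrices $A_i$. Let $G_0$ be its resolvent. Replacing the $g_i$ by free semicircular variables gives an operator whose matrix-valued Stieltjes transform is $M(z)$ \cite{HT,HRS}. Its spectrum is $\supp\rho$, since the trace is faithful.

Put $\sigma^2=\|\E V^2\|$, and let $v^2$ be the norm of the $N^2\times N^2$ covariance matrix of the entries of $V$. Theorems 2.8 and 2.1 of Bandeira, Boedihardjo and van Handel \cite{BBH} give
\begin{equation}\label{free1}
\|\E G_0(z)-M(z)\|\le v^2\sigma^2(\im z)^{-5}
\end{equation}
and, with probability at least $1-e^{-t^2}$,
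\begin{equation}\label{free2}
\spec H_0\subset\supp\rho+C\bigl(\sqrt{v\sigma}\,(\log N)^{3/4}+vt\bigr)[-1,1].
\end{equation}

We may assume $s<2$. Bound both norms by row sums, and note that $d((a,j),(j,b))=|a-b|$. This gives
\[
\sigma^2\le C\sum_{r\ge0}(1+r)^{-s}\le C,\qquad v^2\le CN^{1-s}.
\]
Let $\im z\ge N^{-c}$ with $c$ small. Let $\varphi(Y)$ stand for $\tr BY$ or, if $s>5/4$, for $\langle\bx,Y\bx\rangle$. Here $B=B^*$, $\|B\|\le1$ and $\|\bx\|\le1$. The function $\varphi(G_0(z))$ of the vector $(g_i)$ is $vN^{2c}$-Lipschitz. Gaussian concentration and \eqref{free1} give, for each fixed even $n$,
\begin{equation}\label{gauss}
\|\varphi(G_0(z))-\varphi(M(z))\|_{L^n}\le C_nN^{-4c}.
\end{equation}

Let $h$ be any real $N^c$-Lipschitz function with $|h|\le\frac12$. Take $c<\min(c_1/5,\delta/8)$. Jackson's theorem gives a polynomial $p$ of degree at most $J$ with $|p-h|\le N^{-4c}$ on $[-K,K]$. By \eqref{bad}, the $L^n$ norm of $\|p(H_t)-h(H_t)\|$ is at most $2N^{-4c}$. Proposition \ref{prp:compare} then gives
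\begin{equation}\label{lip}
\|\varphi(h(H))-a\|_{L^n}\le C\|\varphi(h(H_0))-a\|_{L^n}+CN^{-4c}.
\end{equation}
Take for $h(y)$ the real or imaginary part of $\frac12N^{-c}(y-z)^{-1}$, and for $a$ the same part of $\frac12N^{-c}\varphi(M(z))$. By \eqref{gauss} and \eqref{lip},
\[
\|\varphi(G(z))-\varphi(M(z))\|_{L^n}\le C_nN^{-3c}.
\]
Since $n$ is arbitrary, Markov's inequality proves both resolvent estimates. General $B$ and $\bx\neq\by$ follow by linearity and polarization.

Finally, let $s>5/4$ and $h(y)=\frac12\min(1,\operatorname{dist}(y,\supp\rho))$. By \eqref{free2} with $t=N^c$, we have $\E\tr h(H_0)^n\le C_nN^{-4cn}$ for small $c$. Approximate $h$ as above and use the third case of Proposition \ref{prp:compare}. This gives
\[
\E\|h(H)\|^n\le N\,\E\tr h(H)^n\le C_nN^{1-4cn}.
\]
Hence $\|h(H)\|<\frac12N^{-c}$ with overwhelming probability. \qed

\section{Counterexamples at the critical exponents}\label{sec:sharp}

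\subsection{An ensemble with almost no cumulants beyond the third}

Bercovici and Voiculescu \cite{BV} showed that the theorem of Marcinkiewicz fails for free cumulants. We need a version of this fact for the ordinary cumulants of an $N\times N$ matrix, with exponentially small errors. Our ensemble is a truncation of the matrix Airy function of \cite{Kon}, written in the determinantal form studied in \cite{KR}. Its positivity comes from the next lemma, whose proof is the usual one for Nikishin systems.

\begin{lem}\label{lem:airy}
If $N$ is even and $y_1,\dots,y_N>0$ are distinct, then $\det[\mathrm{Ai}^{(j-1)}(y_i)]_{i,j=1}^N\ne0$.
\end{lem}

\begin{proof}
Otherwise a nontrivial combination of $\mathrm{Ai},\dots,\mathrm{Ai}^{(N-1)}$ vanishes at all $y_i$. It is not the zero function, since the Fourier transform of $\mathrm{Ai}$ has no zeros. Because $\mathrm{Ai}''=y\,\mathrm{Ai}$, it equals $p\,\mathrm{Ai}+q\,\mathrm{Ai}'$ with real polynomials $p,q$ of degree at most $N/2-1$.

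The Airy function has order $3/2$ and infinitely many zeros $a_k$, all negative. Hadamard's factorization gives
\[
\frac{\mathrm{Ai}'(y)}{\mathrm{Ai}(y)}=\text{const}+\sum_k\Bigl(\frac1{y-a_k}+\frac1{a_k}\Bigr).
\]
The function $qp+q^2\mathrm{Ai}'/\mathrm{Ai}$ vanishes at $y_1,\dots,y_N$. Take its divided difference at these points. Polynomials of degree at most $N-2$ contribute nothing, so
\[
\sum_k\frac{q(a_k)^2}{\prod_i(y_i-a_k)}=0 .
\]
All denominators are positive. Thus $q=0$, and then $p=0$, a contradiction.
\end{proof}

\begin{prp}\label{prp:cubic}
There is an absolute constant $\epsilon>0$ with the following property. Put $\psi(u)=u^2/2+\epsilon u^3/3$. For every large even $N$ there is a complex Hermitian random matrix $X$ such that
\[
\E\,e^{N\Tr\Theta X}=\bigl(1+O(e^{-N})\bigr)\,e^{N\Tr\psi(\Theta)},
\]
uniformly over all complex matrices $\Theta$ with $\|\Theta\|\le1$.
\end{prp}

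\begin{proof}
Let $\epsilon\le1/12$ and $R=1/(4\epsilon)$. In this proof $C$ does not depend on $\epsilon$. For $0\le j<N$ and $b\ge-3$ define
\[
Q_j(x)=\frac N{2\pi i}\int_{b-i\infty}^{b+i\infty}u^je^{N(\psi(u)-ux)}\,du .
\]
Since $\re\psi(b+iy)\le\psi(b)-y^2/4$, the integral converges and does not depend on $b$. Large values of $b$ show that $Q_j$ decays faster than any exponential at $+\infty$. The value $b=-3$ gives $|Q_j(x)|\le C^Ne^{3Nx}$. By Fourier inversion, $\int_{\mathbb R}e^{Nux}Q_j(x)\,dx=u^je^{N\psi(u)}$ for $\re u>-3$. Hence
\begin{equation}\label{trunc}
\int_{-R}^\infty e^{Nux}Q_j(x)\,dx=e^{N\psi(u)}\bigl(u^j-f_j(u)\bigr),\qquad\sup_{|u|\le2}|f_j(u)|\le C^Ne^{-RN},
\end{equation}
where $f_j$ is entire.

The substitution $u\mapsto u-1/(2\epsilon)$ gives
\[
Q_0(x)=\text{const}\cdot e^{Nx/(2\epsilon)}\,\mathrm{Ai}\bigl(N^{2/3}\epsilon^{-1/3}(x+R)\bigr).
\]
Moreover $Q_j=(-N^{-1}\partial_x)^jQ_0$. Let $\mathcal V$ denote the Vandermonde determinant. By Lemma \ref{lem:airy}, the symmetric function $\mathcal V(x)\det[Q_{j-1}(x_i)]$ has no zeros in the connected set $-R<x_1<\dots<x_N$. So a multiple of it is a probability density on $(-R,\infty)^N$. Let $X$ be the unitarily invariant matrix with this eigenvalue density.

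By continuity we may assume that the eigenvalues $u_i$ of $\Theta$ are distinct. They satisfy $|u_i|\le1$. The Harish-Chandra--Itzykson--Zuber formula extends to complex $\Theta$ by analyticity. It says that, given the eigenvalues $x$ of $X$, the mean of $e^{N\Tr\Theta X}$ is a constant times $\det[e^{Nu_ix_j}]/(\mathcal V(u)\mathcal V(x))$. Andr\'eief's identity and \eqref{trunc} now give
\begin{equation}\label{laplace}
\E\,e^{N\Tr\Theta X}=c_N\,e^{N\Tr\psi(\Theta)}\,\frac{\det[u_i^{j-1}-f_{j-1}(u_i)]}{\mathcal V(u)},
\end{equation}
where $c_N$ does not depend on $\Theta$.

Replace each $f_j$ by its interpolation polynomial of degree less than $N$ at $u_1,\dots,u_N$. The ratio in \eqref{laplace} becomes $\det(I-\mathcal E)$, where $\mathcal E$ is the matrix of coefficients of these polynomials. By Cauchy's formula on $|u|=2$, every divided difference of $f_j$ at these points is at most $2\sup_{|u|=2}|f_j|$ in modulus. Newton's interpolation formula then bounds the entries of $\mathcal E$ by $C^Ne^{-RN}$. For a sufficiently small fixed $\epsilon$ we get $\det(I-\mathcal E)=1+O(e^{-N})$. Letting $\Theta\to0$ shows that $c_N=1+O(e^{-N})$ as well.
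\end{proof}

The third cumulant of $X$ sits on few entries, where it is too large for (B$_1$). The next construction lets us spread it over all entries. Put $\theta=\epsilon/500$.

\begin{lem}\label{lem:twist}
Let $N$ be large and even, and let $U,Z$ be Hermitian matrices of norm at most $1$. There is a centered Hermitian random matrix $V$ with $\E V_{ab}V_{a'b'}=N^{-1}\delta_{ab'}\delta_{ba'}$ such that
\begin{equation}\label{twist}
\log\E\,e^{N\Tr\Theta V}=\frac N2\Tr\Theta^2+\theta N\Tr(U\Theta U\Theta Z\Theta)+r(\Theta),
\end{equation}
where $r$ is holomorphic and $O(e^{-N})$ on $\|\Theta\|\le1$. Moreover, $\mathbb P(\|V\|>C)\le e^{-N}$.
\end{lem}

\begin{proof}
By Cauchy's estimates we may center $X$ without changing the conclusion of Proposition \ref{prp:cubic}. For $\tau\in\{\pm1\}^3$ take independent copies $X_\tau$ of $X$, and put
\[
B_\tau=4I+\tau_1U+\tau_2U+\tau_3Z,\qquad Y=\sum_\tau\tau_1\tau_2\tau_3\,B_\tau^{1/2}X_\tau B_\tau^{1/2}.
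\]
Then $I\le B_\tau\le7I$. By polarization,
\[
\sum_\tau\tau_1\tau_2\tau_3\Tr(B_\tau\Theta)^3=48\Tr(U\Theta U\Theta Z\Theta).
\]
For $\|\Theta\|\le1/7$ we therefore have
\[
\log\E\,e^{N\Tr\Theta Y}=\frac N2\sum_\tau\Tr(B_\tau\Theta)^2+16\epsilon N\Tr(U\Theta U\Theta Z\Theta)+O(e^{-N}).
\]
For Hermitian $\Theta$ we have $\sum_\tau\Tr(B_\tau\Theta)^2\le392\Tr\Theta^2$. Cauchy's estimates give $\operatorname{Var}\Tr\Theta Y\le400N^{-1}\Tr\Theta^2$. So there is an independent centered Gaussian Hermitian matrix $Y'$ such that $\operatorname{Var}\Tr\Theta(Y+Y')=400N^{-1}\Tr\Theta^2$. The matrix $V=(Y+Y')/20$ has the required covariance and satisfies \eqref{twist}.

By \eqref{twist}, $\E e^{\pm N\langle\by,V\by\rangle}\le e^N$ for every unit vector $\by$. A union bound over a $\frac14$-net of at most $9^{2N}$ unit vectors gives the norm estimate.
\end{proof}

\subsection{Decay of cumulants and low moments}

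From now on $N=4^m$. Let $U$ be the $m$-th tensor power of the $4\times4$ matrix $(\frac12-\delta_{ab})$. Then
\[
U=U^*,\qquad U^2=I,\qquad U\be=\be,\qquad|U_{ab}|=N^{-1/2},\qquad|\Tr U|=N^{1/2}.
\]
Let $V$ be given by Lemma \ref{lem:twist}, with $Z=U$ or $Z=\be\be^*$. Let $V_0$ be the GUE matrix with the same covariance.

\begin{lem}\label{lem:decay}
The matrix $W=\sqrt NV$ satisfies (B$_1$) if $Z=U$, and (B$_{5/4}$) if $Z=\be\be^*$, with an absolute constant $\gamma$.
\end{lem}

\begin{proof}
Second cumulants vanish unless the distance is zero. Since $1+d\le2N$, for $k\ge3$ it suffices to prove $|\kappa(\alpha_1,\dots,\alpha_k)|\le k^{\gamma k}(2N)^{-s(k-1)}$.

The cubic term in \eqref{twist} contributes only for $k=3$, and at most $6\theta N^{-3/2}\max|Z_{ab}|$. This equals $6\theta N^{-2}$ if $Z=U$, and $6\theta N^{-5/2}$ if $Z=\be\be^*$, as required.

For the remainder, substitute $\Theta=N^{-1/2}\sum_it_iE^{(b_i,a_i)}$ with $|t_i|\le1/k$. Cauchy's estimate bounds the contribution of $r$ by $Ck^ke^{-N}$. This is at most $Ck^k(2k)!\,N^{-2k}$, which suffices.
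\end{proof}

\begin{lem}\label{lem:low}
The following limits hold in probability. If $Z=U$, then
\[
\tr(U+V)^j-\E\tr(U+V_0)^j\to6\theta\,\delta_{j6},\qquad j\le6 .
\]
If $Z=\be\be^*$, then
\[
\langle\be,(U+V)^j\be\rangle-\E\langle\be,(U+V_0)^j\be\rangle\to\theta\,\delta_{j5},\qquad j\le5 .
\]
\end{lem}

\begin{proof}
Expand the powers into words. Write a quadratic form as a trace with the additional letter $\be\be^*$. Up to exponentially small errors, the only nonzero cumulants of the variables $\Tr\Theta_iV$ are
\[
N^{-1}\Tr\Theta_1\Theta_2\qquad\text{and}\qquad\theta N^{-2}\sum_{\tau\in S_3}\Tr(U\Theta_{\tau(1)}U\Theta_{\tau(2)}Z\Theta_{\tau(3)}).
\]

We use the genus expansion; see \cite[Chapters 1 and 5]{MS}. Consider the mean of one trace ($b=1$) or the covariance of two traces ($b=2$), with $n$ letters $V$ in total. It is a sum over the permutations $\pi$ of these letters that connect the traces and have only cycles of length $2$ and $3$. For each $3$-cycle we also choose one of its three corners to carry $Z$; the other two carry $U$.

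A term equals $N^{\#\pi-n}$, where $\#\pi$ is the number of cycles, times $\theta$ for each $3$-cycle, times one unnormalized trace for each face. The trace of a face is taken of the product of the deterministic letters and corner matrices along it. Euler's formula gives
\[
\#\pi+\#\text{faces}-n\le2-b .
\]
For $b=1$, equality holds for exactly one $\pi$ for each non-crossing partition, and in no other case.

Every face contributes at most $N$. A face containing $\be\be^*$ contributes at most $1$. Hence the variances of our random variables are $O(1/N)$. In their means, the terms without $3$-cycles give exactly the GUE means. Any other term tends to zero unless it is non-crossing. It also tends to zero if some face consists of a single corner matrix, because $\Tr U$ and $\Tr Z$ are $o(N)$.

Two $3$-cycles can occur only in the word $V^6$, and then a non-crossing term has such a face. If there is one $3$-cycle, its corners lie in three different faces, and each of these must contain a deterministic letter of the word.

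For the normalized trace, this leaves the words $UVUVUV$ and $VUVUVU$. Each gives $\theta(\tr U^2)^3=\theta$ for each of the three positions of $Z=U$. For the quadratic form it leaves only $\langle\be,VUVUV\be\rangle$. Here $Z=\be\be^*$ must lie in the face of the additional letter, and the term equals $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\emph{Part (a).} The function $(1+a^2+b^2)^{-1/2}$ is a mixture of Gaussian functions. It is therefore the covariance of a centered stationary Gaussian field $(g_{ab})$ on $\mathbb Z^2$. The entries $w_{ab}=g_{ab}+g_{ba}$ satisfy (B$_1$), and all their covariances are positive. With $A=0$,
\[
\E\|H\be\|^2=\frac1{N^2}\sum_{a,b,j}\E w_{ja}w_{jb}\ge\frac1N\sum_{a,b}\bigl(1+(a-b)^2\bigr)^{-1/2}\ge c\log N .
\]
The row sum bound gives $v\le C$. By the Gaussian Poincar\'e inequality, $\operatorname{Var}\|H\be\|\le C$. Chebyshev's inequality proves (a).

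\emph{Parts (b) and (c).} Take $H=U+V$, which satisfies the required assumptions by Lemma \ref{lem:decay}. The norms of $U+V$ and $U+V_0$ are bounded outside events of exponentially small probability. Expand their resolvents in powers of $1/z$, and use Lemma \ref{lem:low} and \eqref{free1}. For fixed $z$ with $\im z>0$ and $|z|\ge C$ we get
\begin{align}
\tr G(z)-\tr M(z)&=-6\theta z^{-7}+O(|z|^{-8})+o(1)&&\text{if }Z=U,\notag\\
\langle\be,(G(z)-M(z))\be\rangle&=-\theta z^{-6}+O(|z|^{-7})+o(1)&&\text{if }Z=\be\be^*.\label{shift}
\end{align}
The implicit constants are absolute, and $o(1)$ tends to zero in probability. A large fixed $z$ gives (b) and (c). For large $|z|$ the functions involved are Lipschitz uniformly in $N$, so \eqref{shift} also holds for large real $z$.

\emph{Part (d).} Let $Z=\be\be^*$ and $A=U+\lambda\be\be^*$, where $\lambda$ is a large constant. Put
\[
\mu=1+\lambda,\qquad \Psi(\omega)=\omega+\frac{\omega}{\omega^2-1},\qquad y_\lambda=\Psi(\mu).
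\]
The matrix $A$ has the simple eigenvalue $\mu$. Its other eigenvalues are $\pm1$, with multiplicities $N/2+O(\sqrt N)$.

We first locate $\supp\rho$. Since $\mathcal S(R)=(\tr R)I$, the MDE reads $M=(A-\omega)^{-1}$ with $\omega=z+\tr M$. Taking imaginary parts gives
\[
\tr|A-\omega|^{-2}=\frac{\im\tr M}{\im z+\im\tr M}\le1 .
\]
Hence $|\tr M|\le1$, and $\rho$ has a density. At almost every $y$ where the density is positive, the boundary value $\omega$ satisfies $\tr|A-\omega|^{-2}=1$. If $y\ge4$, then $\re\omega\ge3$, and the eigenvalues $\pm1$ contribute at most $\frac14$. Thus $\frac34\le N^{-1}|\mu-\omega|^{-2}\le1$. It follows that $\omega=\mu+O(N^{-1/2})$, and that the eigenvalue $\mu$ contributes $O(N^{-1/2})$ to $\tr M$. Therefore $y=\omega-\tr M=y_\lambda+O(N^{-1/2})$, and
\begin{equation}\label{edge}
\max\supp\rho\le y_\lambda+o(1).
\end{equation}

We now locate the largest eigenvalue. Let $G$ and $M$ refer again to $U+V$, as in \eqref{shift}. At $z=y_\lambda$ the corresponding $\omega$ satisfies $|\omega-y_\lambda|\le1$ and $\Psi(\omega)=y_\lambda+o(1)$. So $\omega\to\mu$, and $\langle\be,M(y_\lambda)\be\rangle=(1-\omega)^{-1}\to-1/\lambda$. For large fixed $\lambda$, \eqref{shift} gives, with probability tending to one,
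\[
-\lambda\langle\be,G(y_\lambda)\be\rangle\ge1+\tfrac12\lambda\theta y_\lambda^{-6}.
\]
On the event $\|V\|\le C$, the function $y\mapsto-\lambda\langle\be,G(y)\be\rangle$ is Lipschitz on $[y_\lambda,\infty)$, uniformly in $N$, and tends to zero at infinity. It therefore equals $1$ at some $y\ge y_\lambda+2c$, where $c>0$ does not depend on $N$. Such a point $y$ is an eigenvalue of $U+V+\lambda\be\be^*=A+V$. Together with \eqref{edge}, this proves (d). \qed

\end{document}
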